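\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Dynamic Pricing of High-occupancy Toll Lanes with Two Values of Time Can Make a Freeway Corridor Approximate Any Dynamical System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback pricing of high-occupancy toll (HOT) lanes aims at an optimal state in which the lanes run at capacity without a queue. Wang, Jin and Yin \cite{wjy} studied the local stability of such a controller at one bottleneck with one value of time (VOT), and left networks open. We ask whether queues and prices settle when their system is repeated along a corridor with elastic demand, and each segment is priced separately.

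We prove three results for point queues and logit lane choice. (i) Fix any two distinct VOTs. For every continuous vector field on a cube of any dimension, there is a corridor whose general purpose queuing times follow that field to any given accuracy, on a slow time scale. This holds for sufficiently sharp lane choice, from an open set of initial states. It holds under every pricing scheme that keeps the HOT lanes close enough to the optimal state, and under the controller of \cite{wjy} with any gains fixed in advance. (ii) In the same setting, it is PSPACE-hard to distinguish corridors that settle within a small tolerance from corridors that oscillate forever. (iii) Suppose that trips load their segments instantaneously and the optimal state is held exactly, a case that (i) and (ii) also cover. Then the queues converge if there is one VOT and a steady state exists. Under two conditions on demand, they also converge for any number of VOTs if each origin-destination pair is priced to a fixed feasible quota. The corridors in (i) and (ii) are worst-case constructions: they are long, and only a small share of their demand is elastic.
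\end{abstract}

\section{Introduction}
\subsection{Background}

High-occupancy toll (HOT) lanes are free to high-occupancy vehicles (HOVs), and their spare capacity is sold to single-occupancy vehicles (SOVs). The adjacent general purpose (GP) lanes are free to everyone and are usually congested. The operator wants the HOT lanes to be full and to have no queue. Following \cite{wjy}, we call this the optimal state.

A long facility has many entrances, exits and bottlenecks. The natural way to run it is to give each segment its own price and its own controller. The segments still interact, because the demand for a long trip responds to all the delays and prices along the way. One would hope that, once every controller does its job, the GP queues and the prices come to rest.

We show that there is no such guarantee, however good the controllers are. When drivers have different values of time (VOTs), the price that fills a HOT lane is close to the GP delay multiplied by the VOT of the marginal driver. This driver differs from segment to segment. Drivers with a low VOT therefore see a plain sum of delays along their trip, while drivers with a high VOT see an unequally weighted sum. Any such difference in the weights is enough to produce arbitrary dynamics.

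\subsection{Literature review}

Yin and Lou \cite{yinlou} formulated HOT pricing with point queues and a logit model. Wang, Jin and Yin \cite{wjy} proposed an integral estimator of the VOT, analyzed a local approximation of the closed loop, and listed more complex networks as a future topic. Jin, Wang and Lou \cite{jwl} extended the controller to other lane choice models, still at one bottleneck. The fact that the optimal price reflects a percentile of the VOT distribution appears there, building on Gardner et al.\ \cite{gardner}. On corridors, Dorogush and Kurzhanskiy \cite{dk} gave conditions under which a controller keeps the toll lane in free flow. Mart\'inez and Jin \cite{mj} designed a distance-based price for a bathtub model, which aggregates the bottlenecks.

Network convergence results are available for homogeneous users. Como and Maggistro \cite{cm} treat decentralized feedback tolls. Cominetti, Correa and Olver \cite{cco} prove that single-commodity equilibria in point queue networks reach a steady state when the inflow does not exceed capacity. With constant tolls and an inflow below capacity, Graf, Ritter and Vargas Koch \cite{grv} prove convergence to the set of steady states. With heterogeneous users, route choice dynamics can bifurcate \cite{cct}.

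The closest mathematical work is on Internet congestion control. When all sources see the same link prices, the price dynamics descend a convex function \cite{kmt,ll}. Tang, Wang, Low and Chiang \cite{twlc} let different sources see different functions of the link prices. They showed that there can then be several equilibria, not all of them stable. Our reduced system \eqref{reduced} belongs to their class. We derive it from the HOT closed loop, and we show that it can approximate every dynamical system, even on a line with two nearly identical classes.

Universality theorems of this kind go back to Smale's work on competing species \cite{smale}; Andrade, Frongillo and Piliouras \cite{afp} proved one for learning in games. We use two known tools: approximation by sums of ridge functions \cite{hsw}, and Branicky's simulation of a machine by two clocked registers \cite{branicky}, made robust by rounding as in \cite{gcb}. The new steps are the reduction of the closed loop in Section \ref{sec:standard} and the corridor construction in Section \ref{sec:main}.

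\subsection{Study objectives}

This study has three objectives:
\begin{itemize}
\item[(i)] to show that, with two VOTs, elastic demand and sharp lane choice, keeping every segment near the optimal state can force the GP queues to approximate any prescribed differential equation, from an open set of initial states (Theorem \ref{thm:main});
\item[(ii)] to show that deciding whether such a corridor settles is PSPACE-hard (Theorem \ref{thm:pspace});
\item[(iii)] to locate the cause, by proving convergence under instantaneous loading when either the heterogeneity or the segment-by-segment pricing is removed (Theorems \ref{thm:one} and \ref{thm:trip}, under the conditions stated there).
\end{itemize}
Results (i) and (ii) concern what can be guaranteed on all corridors. They do not say that a typical freeway oscillates, and they do not cover schemes that deliberately leave the optimal state. Table \ref{tab} collects the main symbols.

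\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Variables & Definitions & Variables & Definitions\\ \hline
$e$, $m$ & Segment, number of segments & $I_k$, $v_k$, $D_k$ & Trip, VOT, demand of group $k$\\ \hline
$C_{1e}$, $C_{2e}$ & HOT and GP capacities & $q_{1e}$, $q_{2e}$, $q_{3e}$ & HOV, SOV, paying SOV rates\\ \hline
$\lambda_{1e}$, $\lambda_{2e}$ & Queue sizes & $w_{1e}$, $w_{2e}$ & Queuing times\\ \hline
$g_{1e}$, $g_{2e}$ & Throughputs & $\zeta_e$ & Residual capacity\\ \hline
$u_e$, $\pi_e$ & Price, estimated VOT & $\alpha$ & Logit scale parameter\\ \hline
$r_e$ & Marginal VOT & $\varepsilon$ & Scale of the elastic demand\\ \hline
\end{tabular}
\caption{List of notations}\label{tab}
\end{table}

Section \ref{sec:model} sets up the model, and Section \ref{sec:conv} treats the two convergent cases. Section \ref{sec:standard} reduces the closed loop on a family of corridors to a differential equation. Section \ref{sec:main} proves the main theorems. Section \ref{sec:example} gives a four-segment example, and Section \ref{sec:end} concludes.

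\section{Definitions, system dynamics, and problem statement}\label{sec:model}

\subsection{Definitions of variables}

A corridor consists of segments $e=1,\dots,m$ in series. Each segment has a HOT bottleneck ($i=1$) and a GP bottleneck ($i=2$).
\begin{itemize}
\item Queues: bottleneck $i$ has capacity $C_{ie}$, queue size $\lambda_{ie}(t)\ge0$ and queuing time $w_{ie}=\lambda_{ie}/C_{ie}$. We write $\Delta_e=w_{2e}-w_{1e}$ for the time saving and $w_2=(w_{2e})_e$ for the vector of GP queuing times.
\item HOVs: they arrive at the HOT lanes of segment $e$ at a constant rate $q_{1e}<C_{1e}$.
\item SOVs: they form finitely many groups. Group $k$ travels over an interval $I_k$ of segments and has VOT $v_k>0$. Its demand function $D_k:\R\to(0,\infty)$ is bounded, nonincreasing and Lipschitz.
\item Prices: an SOV pays $u_e(t)$ for the HOT lanes of segment $e$. As in the price formula of \cite{wjy}, no sign is imposed on prices.
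\end{itemize}
We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, $\one_I$ for the indicator vector of $I$, and $\one$ for the all-ones vector.

\subsection{Models of system dynamics}
\subsubsection{Lane choice and demand models}

On reaching segment $e$, a driver with VOT $v$ chooses the HOT lanes with probability
\begin{equation}\label{logit}
P_e(v)=\frac{1}{1+\exp(\alpha(u_e-v\Delta_e))}.
\end{equation}
The corresponding expected minimum cost is
\begin{equation}\label{logsum}
c_e(v)=-\frac1\alpha\ln\bigl[\exp(-\alpha(u_e+vw_{1e}))+\exp(-\alpha vw_{2e})\bigr].
\end{equation}
It is within $(\ln2)/\alpha$ of $\min\{u_e+vw_{1e},\,vw_{2e}\}$. Group $k$ departs at the rate $D_k(c_k(t))$, where $c_k=\sum_{e\in I_k}c_e(v_k)$ is the current cost of its trip. Free-flow times are the same on both lane types and are absorbed in $D_k$.

\subsubsection{Traffic flow model}

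Let $d_{ke}(t)$ be the arrival rate of group $k$ at segment $e$. We allow two loading rules.
\begin{itemize}
\item \emph{FIFO loading.} A vehicle reaches its first segment when it departs. On each segment it passes through the chosen queue in first-in-first-out order, and it reaches the next segment a time $\tau>0$ after leaving that queue.
\item \emph{Instantaneous loading.} We have $d_{ke}(t)=D_k(c_k(t))$ for all $e\in I_k$.
\end{itemize}
The first rule is the physical one. The second has no propagation delay, so an oscillation under it cannot be attributed to outdated information.

Put $q_{2e}=\sum_kd_{ke}$ and $q_{3e}=\sum_kd_{ke}P_e(v_k)$. The residual capacity is $\zeta_e=C_{1e}-q_{1e}-q_{3e}$, and the point queues obey
\begin{equation}\label{queues}
\dot\lambda_{1e}=q_{1e}+q_{3e}-g_{1e},\qquad \dot\lambda_{2e}=q_{2e}-q_{3e}-g_{2e}.
\end{equation}
The throughput $g_{ie}$ equals $C_{ie}$ when $\lambda_{ie}>0$. Otherwise it is the smaller of $C_{ie}$ and the inflow. A \emph{trajectory} consists of measurable prices and rates and absolutely continuous queues that satisfy these relations, with \eqref{queues} holding almost everywhere.

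\subsection{Estimation and control problem on a corridor}

Segment $e$ is in the \emph{optimal state} if $\lambda_{1e}=0$ and $\zeta_e=0$. Installed on every segment, the controller of \cite{wjy} with gains $K_1,K_2>0$ reads
\begin{equation}\label{controller}
\dot\pi_e=K_1\lambda_{1e}-K_2\zeta_e,\qquad
u_e=\pi_e\Delta_e+\frac1\alpha\ln\frac{q_{1e}+q_{2e}-C_{1e}}{C_{1e}-q_{1e}}.
\end{equation}
In \cite{wjy} the demand is fixed and exceeds capacity, so the GP queue grows without bound. Elastic demand makes a steady state possible. Our problem is to determine what the GP queues and the prices can do while \eqref{controller}, or any other scheme, keeps all segments at or near the optimal state.

\section{Solution of the control problem in two convergent cases}\label{sec:conv}

In this section the loading is instantaneous. We use a convex potential, in the manner of \cite{kmt,ll}, and the following standard argument (compare \cite{bruck}).

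\begin{lemma}\label{lem:convex}
Let $\Phi:\R^m\to\R$ be convex and attain its minimum over $\R^m_{\ge0}$. Suppose that $(C_{2e}-q_{2e}+q_{3e})_e$ is a subgradient of $\Phi$ at $w_2(t)$ for almost every $t$. Then $w_2(t)$ converges to a minimizer.
\end{lemma}

\begin{proof}
Let $w^*$ be any minimizer. From \eqref{queues},
\[
C_{2e}\dot w_{2e}=-(C_{2e}-q_{2e}+q_{3e})+(C_{2e}-g_{2e}).
\]
The last term is nonnegative and vanishes unless $w_{2e}=0$. Hence
\[
\frac{d}{dt}\,\frac12\sum_eC_{2e}(w_{2e}-w_e^*)^2\le-\bigl(\Phi(w_2)-\Phi(w^*)\bigr)\le0 .
\]
So $w_2$ is bounded and $\Phi(w_2)-\Phi(w^*)$ is integrable. Some limit point of $w_2$ is therefore a minimizer. Taking that point as $w^*$, the nonincreasing sum tends to zero.
\end{proof}

\subsection{A single VOT}

A \emph{steady optimal state} is a trajectory with constant prices and queues in which every segment is in the optimal state.

\begin{theorem}\label{thm:one}
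Suppose that the loading is instantaneous, all groups have the same VOT $v$, and a steady optimal state exists. Then $w_2(t)$ converges along every trajectory that keeps all segments in the optimal state.
\end{theorem}

\begin{proof}
With empty HOT queues, each $c_k$ is a concave function of $(w_2,u)$. The map $c\mapsto-\int_0^cD_k$ is convex and nonincreasing. Hence
\[
\Psi(w_2,u)=\sum_e\bigl[vC_{2e}w_{2e}+(C_{1e}-q_{1e})u_e\bigr]-\sum_k\int_0^{c_k}D_k(c)\,dc
\]
is convex on $\R^{2m}$. Differentiating \eqref{logsum} gives
\[
\partial\Psi/\partial u_e=\zeta_e,\qquad \partial\Psi/\partial w_{2e}=v(C_{2e}-q_{2e}+q_{3e}).
\]
Let $\Phi=v^{-1}\inf_u\Psi$, a convex function of $w_2$. At any point with $\zeta=0$, the tangent plane of $\Psi$ does not depend on $u$. It follows that $\Phi$ is finite everywhere and that $(C_{2e}-q_{2e}+q_{3e})_e$ is a subgradient of $\Phi$ at such a point. At a steady optimal state this vector is nonnegative and vanishes where $w_{2e}>0$, so that state minimizes $\Phi$ over $\R^m_{\ge0}$. Lemma \ref{lem:convex} applies.
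\end{proof}

\subsection{Trip-based prices}

Now allow any VOTs, but change what is sold. A driver with trip $I$ chooses once, by the logit model, between the HOT lanes for the whole trip at a price $U_I$ and the GP lanes for the whole trip. Let $W_I=\sum_{e\in I}w_{2e}$ and $D_I=\sum_{k:I_k=I}D_k$. With empty HOT queues, the costs and the paying flow are
\[
c_k=-\frac1\alpha\ln\bigl[e^{-\alpha U_I}+e^{-\alpha v_kW_I}\bigr],\qquad
X_I=\sum_{k:I_k=I}D_k(c_k)\,e^{\alpha(c_k-U_I)} .
\]
Call quotas $X_I^*$ for the trips in use \emph{feasible} if $0<X_I^*<D_I(-\infty)$ and $\sum_{I\ni e}X_I^*=C_{1e}-q_{1e}$ for all $e$. As $U_I$ increases, $X_I$ decreases strictly from $D_I(-\infty)$ to $0$. So there is a unique price $U_I(W_I)$ that gives $X_I=X_I^*$, and it is continuous in $W_I$. If the HOT queues start empty, these prices keep every segment in the optimal state.

\begin{theorem}\label{thm:trip}
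Suppose that the loading is instantaneous, the HOT queues start empty, and trips are priced to feasible quotas. Assume that
\begin{itemize}
\item[(a)] $D_k(c)e^{\alpha c}$ is nondecreasing for every $k$;
\item[(b)] $\sum_{I\ni e}\max\{D_I(+\infty)-X_I^*,0\}<C_{2e}$ for every $e$.
\end{itemize}
Then the queues and the prices converge, for any VOTs and any initial GP queues.
\end{theorem}

Condition (a) says that the choice of lane is at least as sensitive to cost as the decision to travel. Condition (b) says that the GP lanes can carry the demand that remains at very high cost.

\begin{proof}
By (a), $X_I$ is nondecreasing in $W_I$ at fixed $U_I$. Hence $U_I(W_I)$ is nondecreasing, and so is every $c_k$. The GP flow of trip $I$,
\[
Y_I(W_I)=\sum_{k:I_k=I}D_k(c_k)-X_I^*,
\]
is therefore continuous and nonincreasing. So
\[
\Phi(w_2)=\sum_eC_{2e}w_{2e}-\sum_I\int_0^{W_I}Y_I(W)\,dW
\]
is convex, with gradient $(C_{2e}-q_{2e}+q_{3e})_e$. As $W_I\to\infty$, either $U_I$ stays bounded and $Y_I\to0$, or $U_I\to\infty$ and $Y_I\to D_I(+\infty)-X_I^*$. By (b), $\Phi$ tends to infinity on $\R^m_{\ge0}$ and so attains its minimum there. Lemma \ref{lem:convex} gives convergence of $w_2$. The prices converge by continuity.
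\end{proof}

\section{A family of corridors with two VOTs}\label{sec:standard}

We return to segment prices and allow either loading rule. Fix $\tau,K_1,K_2>0$ and two distinct VOTs. We choose the unit of money so that these are $1$ (low) and $V>1$ (high).

\subsection{Standard corridors}

A \emph{layout} specifies the number $m$ of segments, a number $r_e\in\{1,V\}$ for each segment, and finitely many \emph{elastic groups}. Elastic group $k$ has a trip $I_k$, a VOT $v_k\in\{1,V\}$, and a bounded, nondecreasing, Lipschitz \emph{response} $\varphi_k:\R\to\R$. Put
\[
B_k=1+\sup|\varphi_k|,\qquad r_{ke}=\min\{v_k,r_e\},\qquad \ell=\max_k\#I_k .
\]
From now on, sums over $k$ run over the elastic groups.

For small $\varepsilon>0$, the \emph{standard corridor} of the layout has $C_{1e}=C_{2e}=1$ and $q_{1e}=1/2$ on all segments. The elastic groups have the demand functions
\begin{equation}\label{demand}
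D_k(c)=\varepsilon\Bigl[B_k-\varphi_k\Bigl(c-4\sum_{e\in I_k}r_{ke}\Bigr)\Bigr].
\end{equation}
The number $4$ will be the nominal GP queuing time. Each segment also has two \emph{base groups}, which use that segment only and have constant demands. The high-VOT base demand is $1/4$ if $r_e=1$ and $3/4$ if $r_e=V$. The low-VOT base demand is chosen so that the two add up to $3/2-\varepsilon\sum_{k:e\in I_k}B_k$.

The spare HOT capacity is $1/2$. The high-VOT drivers fit into it when $r_e=1$ and do not when $r_e=V$. Thus $r_e$ is the VOT of the marginal driver.

Throughout, we take
\begin{equation}\label{scales}
\eta=\varepsilon^2,\qquad \alpha\ge12/\eta .
\end{equation}
We call a trajectory \emph{regulated} if no vehicle of an elastic group is on the corridor at $t=0$, and one of the following holds.
\begin{itemize}
\item[(A)] The prices are set in any way, with any information, and $\lambda_{1e}(t)\le\eta$ and $|\zeta_e(t)|\le\eta$ for all $e$ and $t$.
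\item[(B)] The prices are set by \eqref{controller}, and $\lambda_{1e}(0)\le\eta$ and $|\pi_e(0)-r_e|\le\eta$ for all $e$.
\end{itemize}
Case (B) restricts only the initial state. It makes no assumption on the controller's later performance.

\subsection{Reduced dynamics}

Let $\bar\lambda=\min\{1/2,\,K_2/(5K_1)\}$. In the next three lemmas, $\varepsilon$ is sufficiently small, and we consider a regulated trajectory on an interval $[0,T]$ on which
\begin{equation}\label{region}
1\le w_{2e}\le7\quad\text{and}\quad\lambda_{1e}\le\bar\lambda\qquad\text{for all }e.
\end{equation}
In particular $\Delta_e\ge1/2$.

The constants in $O(\cdot)$ and the required lower bound on $1/\varepsilon$ do not depend on $\alpha$, $T$ or the trajectory. For fixed $V,\tau,K_1,K_2$, the proofs bound them by polynomials in $m$, $8^\ell$, the number of groups, the $B_k$, and the Lipschitz constants of the $\varphi_k$.

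\begin{lemma}\label{lem:light}
On $[0,T]$, the elastic groups arrive at each segment at a total rate $O(\varepsilon)$. Under FIFO loading, the number of their vehicles on the corridor is $O(\varepsilon)$.
\end{lemma}

\begin{proof}
Group $k$ departs at a rate at most $2\varepsilon B_k$, which settles the case of instantaneous loading. Under FIFO loading, suppose that $d_{ke}\le d$ on $[0,T]$. The base group of segment $e$ with the same VOT has demand at least $1/4$, and it splits between the lanes in the same proportions as group $k$. So group $k$ is at most a fraction $4d$ of the inflow of each queue. It is absent from the initial queues, so by FIFO it is also at most a fraction $4d$ of each outflow. Each outflow is at most $1$, and hence $d_{k,e+1}\le8d$. By induction, $d_{ke}\le2\cdot8^{\ell}\varepsilon B_k$ on every segment.

By \eqref{region}, a vehicle that is on the corridor at a time $t\le T$ departed no earlier than $t-\ell(7+\tau)$. So at most $2\varepsilon B_k\ell(7+\tau)$ vehicles of group $k$ are present.
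\end{proof}

Let $L_e(t)=\int_0^t(1-g_{1e})$ be the HOT capacity lost by time $t$, and let $L_e(t)=0$ for $t<0$.

\begin{lemma}\label{lem:price}
On $[0,T]$,
\[
\lambda_{1e}=O(\eta),\qquad u_e=r_ew_{2e}+O(\eta),\qquad L_e(t)-L_e(t-1)=O(\eta).
\]
\end{lemma}

\begin{proof}
We drop the index $e$. By Lemma \ref{lem:light}, we may assume that the elastic arrival rate and $\varepsilon\sum_kB_k$ are both at most $0.01$. Then $1.49\le q_2\le1.51$. Drivers with VOT above $r$ arrive at a rate at most $0.26$, and drivers with VOT at least $r$ arrive at a rate at least $0.75$.

Note that $1/(1+\exp 5)<0.01$. If $u\ge r\Delta+5/\alpha$, then \eqref{logit} gives $q_3\le0.26+0.0151$. If $u\le r\Delta-5/\alpha$, it gives $q_3\ge0.99\cdot0.75$. Since $\zeta=1/2-q_3$,
\begin{equation}\label{pin}
u\ge r\Delta+\frac5\alpha\ \Longrightarrow\ \zeta>\frac15,\qquad
u\le r\Delta-\frac5\alpha\ \Longrightarrow\ \zeta<-\frac15 .
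\end{equation}

In case (A), \eqref{pin} gives $|u-r\Delta|<5/\alpha\le\eta$. Also $\lambda_1\le\eta$ and $1-g_1\le\max\{\zeta,0\}\le\eta$. The three claims follow.

In case (B), $u=\pi\Delta+\alpha^{-1}\ln(2q_2-1)$, and the logarithm lies in $(0,1)$. By \eqref{scales}, $\eta\Delta\ge6/\alpha$. If $\pi\ge r+\eta$, then \eqref{pin} gives $\dot\pi<K_1\bar\lambda-K_2/5\le0$. If $\pi\le r-\eta$, it gives $\dot\pi>0$. Therefore $|\pi-r|\le\eta$ throughout $[0,T]$.

While $\lambda_1>0$ we have $\dot\lambda_1=-\zeta$, and so $K_2\dot\lambda_1=\dot\pi-K_1\lambda_1\le\dot\pi$. Integrate from the last time the queue was empty, or from $0$ if there is no such time. This gives $\lambda_1\le\eta+2\eta/K_2$, and the estimate for $u$ follows. Finally, by \eqref{queues} and \eqref{controller},
\[
1-g_1=\dot\lambda_1+\zeta=\dot\lambda_1+\frac{K_1\lambda_1-\dot\pi}{K_2}.
\]
The integral of the right side over an interval of length at most $1$ is $O(\eta)$.
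\end{proof}

Both kinds of regulated trajectories exist as long as \eqref{region} holds. In case (B), $q_2$ depends on the current prices with Lipschitz constant $O(\varepsilon)$, so the price equation in \eqref{controller} is a contraction. For case (A), \eqref{pin} shows that $\zeta_e=0$ has a solution $u_e$ within $5/\alpha$ of $r_e\Delta_e$, whatever the other prices are. In that range the marginal base group makes $\zeta_e$ increase with slope at least $\alpha/700$, while the other prices affect it with Lipschitz constant $O(\varepsilon)$. So these equations too can be solved by contraction. In both cases the prices are Lipschitz in the state, and we obtain a Lipschitz differential equation with reflection at empty queues. Under FIFO loading it is solved on successive intervals of length $\tau$.

We now remove the propagation delays by counting a vehicle against a segment as soon as it departs. Let $Z_e(t)$ be the number of vehicles that have departed, will use segment $e$, and have not yet reached it. Under instantaneous loading, let $Z_e=0$. Define
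\begin{equation}\label{ydef}
y_e=\lambda_{1e}+\lambda_{2e}+Z_e-4-\Bigl(L_e(t)-\int_{t-1}^tL_e\Bigr).
\end{equation}
We regard $y$ as a function of the slow time $s=\varepsilon t$, and a prime denotes $d/ds$.

\begin{lemma}\label{lem:reduce}
For $t\in[0,T]$ we have $y_e=w_{2e}-4+O(\varepsilon)$, and almost everywhere
\begin{equation}\label{reduced}
y'=F(y)+O(\varepsilon),\qquad
F(y)=-\sum_k\one_{I_k}\,\varphi_k\Bigl(\sum_{e\in I_k}r_{ke}y_e\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
The bracket in \eqref{ydef} lies between $0$ and $L_e(t)-L_e(t-1)$. So the first claim follows from Lemmas \ref{lem:light} and \ref{lem:price}.

By \eqref{logsum} and Lemma \ref{lem:price}, $c_e(v_k)=r_{ke}w_{2e}+O(\eta)$. The argument of $\varphi_k$ in \eqref{demand} is therefore $\sum_{e\in I_k}r_{ke}y_e+O(\varepsilon)$. Vehicles that will use segment $e$, HOVs included, thus depart at the total rate $2+\varepsilon F_e(y)+O(\varepsilon^2)$. Since $g_{2e}=1$ and $g_{1e}=1-\dot L_e$, conservation of vehicles gives
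\[
\frac{d}{dt}(\lambda_{1e}+\lambda_{2e}+Z_e)=\varepsilon F_e(y)+\dot L_e+O(\varepsilon^2).
\]
Hence $dy_e/dt=\varepsilon F_e(y)+L_e(t)-L_e(t-1)+O(\varepsilon^2)$. Apply Lemma \ref{lem:price} with $\eta=\varepsilon^2$, and divide by $\varepsilon$.
\end{proof}

The field $F$ does not depend on the pricing scheme. It is imposed by the operating objective itself.

\section{Analytical properties of the closed-loop system with two VOTs}\label{sec:main}

\subsection{Approximation of arbitrary dynamics}

\begin{theorem}\label{thm:main}
Fix $V>1$ and $\tau,K_1,K_2>0$. Let $Q=[-2,2]^n$, let $f:Q\to\R^n$ be continuous, and let $0<\delta<1/2$. There are a layout and an $m\times n$ matrix $E$ of rank $n$, each row of which is plus or minus a coordinate vector, with the following property.

Take $\varepsilon$ sufficiently small, $\alpha\ge12/\varepsilon^2$, either loading rule, and $\|x^0\|\le3/2$. Consider any regulated trajectory of the standard corridor with $\|w_2(0)-4\one-Ex^0\|\le\varepsilon$. Then there is an absolutely continuous curve $x(s)$, with $\|x(0)-x^0\|\le\delta$, such that
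\begin{equation}\label{track}
\|x'(s)-f(x(s))\|\le\delta\ \text{ a.e.},\qquad
\|w_2(t)-4\one-Ex(\varepsilon t)\|\le\delta ,
\end{equation}
until $x$ first meets the boundary of $Q$, and for all time if it never does. During the same period,
\begin{equation}\label{perform}
|u_e-r_ew_{2e}|\le\delta,\qquad\lambda_{1e}\le\delta,\qquad L_e(t)-L_e(t-1)\le\delta .
\end{equation}
\end{theorem}

Each coordinate of $x$ can thus be read from the GP queuing time, or the price, on a single segment. Meanwhile, by \eqref{perform}, every HOT lane meets both operating objectives to within $\delta$.

\begin{proof}
We store many copies of each $x_i$ along the corridor. Low-VOT groups keep the copies equal. High-VOT groups sense linear combinations of the copies and act on one coordinate at a time.

\emph{Step 1: ridge functions.} Let $J_i$ be a nonempty set of indices that contains all variables on which $f_i$ depends. By the Stone--Weierstrass theorem, $f_i$ is uniformly approximated on $Q$ by trigonometric polynomials in these variables. Each term of such a polynomial is a function of one linear form $\beta\cdot x$. On the bounded range of that form, approximate it by a piecewise linear function. Write this as a difference of two bounded, nondecreasing, piecewise linear functions. If $\psi$ is nondecreasing, so is $\tilde\psi(\xi)=-\psi(-\xi)$, and $\psi(\beta\cdot x)=-\tilde\psi(-\beta\cdot x)$. So all terms can be given the same sign:
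\begin{equation}\label{ridge}
\Bigl|f_i(x)+\sum_l\psi_{il}(\beta_{il}\cdot x)\Bigr|\le\frac\delta4\qquad(x\in Q).
\end{equation}
Here the sum is finite and nonempty, each $\beta_{il}$ is supported on $J_i$, and each $\psi_{il}$ is bounded, nondecreasing and piecewise linear. All data can be taken rational.

\emph{Step 2: cells and blocks.} A \emph{cell} is a pair of consecutive segments with a label $j\in\{1,\dots,n\}$. Its \emph{type} is the pair of values $r_e$ on its two segments. The corridor will be a sequence of cells. Define $E$ by letting $Ex$ equal $(x_j,-x_j)$ on every cell with label $j$. At $y=Ex$, a whole cell with label $j$ contributes nothing to $\sum_er_{ke}y_e$ for a low-VOT group. For a high-VOT group, it contributes $(V-1)x_j$ if its type is $(V,1)$, and $-(V-1)x_j$ if its type is $(1,V)$.

Let $M$ be a large integer. For each term $(i,l)$ in \eqref{ridge} we build a \emph{block} of consecutive cells. For each $j\in J_i$, choose a nonzero integer $\nu_j$ with
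\[
\bigl|\nu_j-M(\beta_{il})_j/(V-1)\bigr|\le1 .
\]
Put $|\nu_j|$ cells with label $j$ in the block, of type $(V,1)$ if $\nu_j>0$ and of type $(1,V)$ otherwise. End the block with an \emph{output cell} of label $i$ and type $(1,1)$. The corridor consists of all the blocks, in any order.

Let $m_i\ge1$ be the number of cells with label $i$. Then $E^\top E=\mathrm{diag}(2m_i)$. Put $E^+=(E^\top E)^{-1}E^\top$.

\emph{Step 3: driving groups.} Give block $(i,l)$ one high-VOT elastic group $k$. Its trip covers the whole block except the last segment, and its response is $\varphi_k(\xi)=2m_i\psi_{il}(\xi/M)$. The trip consists of whole cells and the first segment of the output cell. Hence $E^\top\one_{I_k}$ is the $i$th coordinate vector, and
\[
\sum_{e\in I_k}r_{ke}(Ex)_e=(V-1)\sum_{j\in J_i}\nu_jx_j+x_i .
\]
On $Q$, this differs from $M\beta_{il}\cdot x$ by at most $2(V-1)\#J_i+2$. Let $F_0$ be the part of $F$ that comes from these groups. The factors $2m_i$ cancel in $E^+F_0$. So for $M$ large, depending only on $V$, $\delta$, the sizes $\#J_i$ and the functions $\psi_{il}$, \eqref{ridge} gives
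\begin{equation}\label{drive}
\|E^+F_0(Ex)-f(x)\|\le\delta/2\qquad(x\in Q).
\end{equation}
Fix such an $M$. Let $G$ be $m$ times the sum of $\sup|\varphi_k|$ over the driving groups, so that $|F_0|\le G$. Since $F_0$ is Lipschitz, we can choose $0<\rho\le\min\{\delta/2,\,1/(2m)\}$ such that
\begin{equation}\label{rho}
\|E^+F_0(y+z)-E^+F_0(y)\|\le\delta/4\qquad\text{whenever }|z|\le\rho .
\end{equation}

\emph{Step 4: tying groups.} We add two kinds of low-VOT elastic groups. For each cell, one group travels over exactly that cell. For each two successive cells with the same label, one group travels from the second segment of the earlier cell through the first segment of the later one. All these groups have the response $\kappa\clip(\xi)$, where
\[
\clip(\xi)=\max\{-1,\min\{1,\xi\}\},\qquad\kappa=8m^3(G+1)/\rho .
\]
This completes the layout. Let $A$ be the matrix whose rows are the indicator vectors of these trips. Then $AE=0$, and
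\begin{equation}\label{split}
F(y)=F_0(y)-\kappa A^\top\clip(Ay),
\end{equation}
with $\clip$ applied to each entry. We claim that
\begin{equation}\label{gap}
|z|\le2m^{3/2}|Az|\qquad\text{whenever }E^\top z=0 .
\end{equation}
Let $\mu=\|Az\|$, number the cells in order, and let $\xi_c$ be the entry of $z$ on the first segment of cell $c$. The sum of the two entries of any cell is at most $\mu$ in absolute value. So for successive cells $c<c'$ with the same label,
\[
|\xi_{c'}-\xi_c|\le(c'-c+1)\mu\le2(c'-c)\mu .
\]
There are $m/2$ cells, so the $\xi_c$ with a common label differ by at most $m\mu$. Thus $z$ is within $(m+1)\mu\le2m\mu$ of the range of $E$ in the maximum norm. Since $z$ is orthogonal to that range, \eqref{gap} follows.

\emph{Step 5: the trajectory.} Take $y$ from \eqref{ydef}, and put $x=E^+y$ and $z=y-Ex$. Then $E^\top z=0$. Initially $y=Ex^0+O(\varepsilon)$, so $\|x(0)-x^0\|\le\delta$ and $|z(0)|<\rho$ for small $\varepsilon$. Let $S\le\infty$ be the first slow time at which $x$ meets the boundary of $Q$. Consider any $T<S/\varepsilon$ such that \eqref{region} holds on $[0,T]$. On this interval Lemma \ref{lem:reduce} applies, and for small $\varepsilon$ its error term has Euclidean norm at most $1$.

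If $\rho\le|z|\le2\rho$, then $\|Ay\|=\|Az\|\le2m\rho\le1$, so the clipping is inactive. By \eqref{split} and \eqref{gap},
\[
\tfrac12\bigl(|z|^2\bigr)'=z\cdot y'\le-\kappa|Az|^2+(G+1)|z|
\le|z|\Bigl(G+1-\frac{\kappa\rho}{4m^3}\Bigr)<0 .
\]
Hence $|z|\le\rho$ on the whole interval. Since $E^+A^\top=0$,
\[
x'=E^+F_0(Ex+z)+O(\varepsilon).
\]
With \eqref{drive} and \eqref{rho}, this gives the first inequality in \eqref{track}. The second follows from $w_2-4\one-Ex=z+O(\varepsilon)$. Lemma \ref{lem:price} gives \eqref{perform}.

It remains to check \eqref{region}. It holds strictly at $t=0$. On any interval $[0,T]$ as above, we have shown that $2-\delta\le w_{2e}\le6+\delta$ and $\lambda_{1e}=O(\eta)<\bar\lambda$. So it also holds strictly at $T$. By continuity it holds for all $t<S/\varepsilon$.
\end{proof}

\subsection{Persistent oscillation}

For $p\in\R^2$ and $0<\omega\le1$, let
\[
\Omega(p)=(1-|p|^2)\,p+\omega\,(-p_2,p_1).
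\]
Suppose that $\|p'-\Omega(p)\|\le\delta\le\min\{1/100,\,\omega/4\}$. The radial component of $\Omega$ is $0.171$ at radius $0.9$ and $-0.231$ at radius $1.1$. The error has length at most $\sqrt2\,\delta$, and between these radii it changes the angular speed by at most $\sqrt2\,\delta/0.9<\omega/2$. So a curve that starts in this annulus satisfies
\begin{equation}\label{clock}
0.9\le|p|\le1.1,\quad\text{with angular speed between $\omega/2$ and $2\omega$}.
\end{equation}

\begin{corollary}\label{cor:osc}
For all $V>1$ and $\tau,K_1,K_2>0$, there are a standard corridor and an open set of initial GP queues with the following property. For $\alpha\ge12/\varepsilon^2$ and either loading rule, along every regulated trajectory from this set, the GP queuing time on some segment rises above $4.8$ and falls below $3.2$ at arbitrarily late times. The price on that segment does not converge.
\end{corollary}

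\begin{proof}
Apply Theorem \ref{thm:main} with $f=\Omega$, $\omega=1$, $\delta=1/100$ and $x^0=(1,0)$. By \eqref{clock}, $x$ stays inside $Q$, and $x_1$ reaches $0.9$ and $-0.9$ on every revolution. The claims follow from \eqref{track} and \eqref{perform}.
\end{proof}

The same roads and demands are well behaved under trip-based prices. To see this, take any corridor built in Theorem \ref{thm:main}. Give each trip of two or more segments the quota $\varepsilon/2$, and give the remaining spare capacity to the single-segment trips. Each elastic demand is at least $\varepsilon$, so every quota is below $D_I(+\infty)$, and the quotas are feasible. Condition (a) of Theorem \ref{thm:trip} holds once $\alpha$ exceeds the Lipschitz constants of the $\varphi_k$. Condition (b) becomes $\sum_{k:e\in I_k}\varphi_k(+\infty)>0$, which holds because every segment carries a tying group and $\kappa>G$. Under instantaneous loading, the corridor of Corollary \ref{cor:osc} therefore converges with trip-based prices and oscillates with segment prices, although both hold the HOT lanes exactly in the optimal state.

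\subsection{Complexity of the stability question}

Say that a trajectory \emph{settles} if $\limsup_{t\to\infty}w_{2e}-\liminf_{t\to\infty}w_{2e}\le0.1$ on every segment. Say that it \emph{oscillates} if this difference is at least $1.7$ on some segment.

\begin{theorem}\label{thm:pspace}
Fix rational $V>1$ and $\tau,K_1,K_2>0$, and either loading rule. Given a standard corridor, $\alpha=12/\varepsilon^2$, and initial GP queues, it is PSPACE-hard to distinguish the following two cases:
\begin{itemize}
\item[(i)] every regulated trajectory from these queues settles;
\item[(ii)] every regulated trajectory from these queues oscillates.
\end{itemize}
This holds even if the demand functions are piecewise linear, the number of segments in a trip is bounded by a constant depending only on $V$, and $1/\varepsilon$ is polynomial in $m$.
\end{theorem}

\begin{proof}
There is a fixed deterministic Turing machine that never leaves the $N$ tape squares holding its input and whose acceptance problem is PSPACE-complete. It is obtained by padding any PSPACE-complete language; see \cite{gj}. We may assume that it accepts with its head on square $1$, and that a halted configuration repeats forever. Store the machine's state in the square under the head. A configuration is then a word of length $N$ over a finite alphabet $\Sigma$. One step replaces each symbol by a fixed function $\Gamma$ of that symbol and its two neighbors, with constant symbols in positions $0$ and $N+1$. The input is accepted exactly when position $1$ eventually holds an accepting symbol.

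\emph{The vector field.} Identify $\Sigma$ with rational points of $[0,1]$ that are more than $2\gamma$ apart, where $0<\gamma<1/2$. Choose continuous $[0,1]$-valued functions $R$, $\hat\Gamma$ and $\chi$ that behave as follows when their arguments are within $\gamma$ of symbols. The function $R$ returns the symbol, $\hat\Gamma$ returns the value of $\Gamma$, and $\chi$ returns $1$ for an accepting symbol and $0$ for any other. Let
\[
\theta(\xi)=\max\{0,\min\{1,4\xi-1\}\},
\]
which is $0$ for $\xi\le1/4$ and $1$ for $\xi\ge1/2$. Choose $\omega\in(0,1]$ with $\exp(-3/(4\omega))\le\gamma/8$, and a positive rational $\delta\le\min\{1/100,\,\omega/4,\,\gamma/4\}$. None of these choices depends on the input.

The variables are a clock $p\in\R^2$, a flag $h$, and two registers $a,b\in\R^N$. Let $a_0$ and $a_{N+1}$ be the constant end symbols, and put $H=\theta(h-1/4)$. Define $f$ by
\begin{align*}
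p'&=(1-H)\,\Omega(p)-Hp,\\
h'&=\max\{\theta(h),\ \theta(p_1)\chi(a_1)\}-h,\\
b_j'&=(1-H)\bigl[\theta(p_1)\hat\Gamma(a_{j-1},a_j,a_{j+1})+(1-\theta(p_1))R(b_j)\bigr]-b_j,\\
a_j'&=(1-H)\bigl[\theta(-p_1)R(b_j)+(1-\theta(-p_1))R(a_j)\bigr]-a_j .
\end{align*}
At $x^0$ we have $p=(0,-1)$ and $h=0$, and both registers hold the initial configuration.

\emph{Behavior under errors.} Let $x$ be any curve with $\|x(0)-x^0\|\le\delta$ and $\|x'-f(x)\|\le\delta$. Each of $h,a_j,b_j$ relaxes toward a target in $[0,1]$, so it stays in $[-\delta,1+\delta]$. At $|p|=1.1$ the radial component of the field is at most $-0.231$, whatever $H$ is. So $x$ never meets the boundary of $Q$.

As long as $h\le1/2$, we have $H=0$ and \eqref{clock} holds. Divide this period into half-turns of the clock, the first of which ends when $p$ reaches the positive $p_2$-axis. On odd half-turns $p_1>-1/4$, so $\theta(-p_1)=0$. On even half-turns $p_1\le0$, so $\theta(p_1)=0$. Each half-turn contains an arc of $90$ degrees on which $|p_1|\ge1/2$, and this arc lasts at least $3/(4\omega)$.

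Suppose that $a$ is within $\gamma$ of a configuration at the start of an odd half-turn. Each $a_j$ relaxes toward its own symbol. Since $\delta<\gamma$, it stays within $\gamma$ of that symbol throughout the half-turn. On the arc, $b_j$ relaxes toward the $j$th symbol of the next configuration. At the end of the arc its distance from that symbol is at most
\[
(1+\delta)\exp(-3/(4\omega))+\delta\le\gamma/2 .
\]
For the rest of the half-turn, $R(b_j)$ and $\hat\Gamma$ both equal that symbol, so $b_j$ stays within $\gamma$ of it. On the following even half-turn, the same argument shows that $b$ is held and copied into $a$. By induction, each revolution performs one step of the machine. Moreover, whenever $\theta(p_1)>0$, the variable $a_1$ is within $\gamma$ of the current symbol in position $1$.

Suppose that the input is not accepted. Then $\theta(p_1)\chi(a_1)=0$ as long as $h\le1/2$, so $|h|\le\delta$ for all time. The clock runs forever, and $p_1$ reaches $0.9$ and $-0.9$ on every revolution.

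Suppose that the input is accepted. If $h\le1/2$ for all time, then on some arc $h'\ge1-h-\delta$, and $h\ge1-\gamma/2>1/2$ at the end of that arc. This is a contradiction, so $h$ exceeds $1/2$ at some time. From then on $\theta(h)=1$, and $h$ approaches $[1-\delta,1+\delta]$. Eventually $H=1$, and all the other variables approach $[-\delta,\delta]$.

Now apply Theorem \ref{thm:main} to $f$ and $\delta$, with $w_2(0)=4\one+Ex^0$. If the input is accepted, \eqref{track} shows that the upper and lower limits of every $w_{2e}$ differ by at most $4\delta\le0.1$. Otherwise they differ by at least $1.8-2\delta\ge1.7$ on a segment that stores $p_1$.

\emph{Size of the corridor.} Up to the names of the variables, the components of $f$ come from a fixed finite list, and each involves at most six variables. Take $J_i$ to be the variables that appear in the formula for $f_i$. The sums \eqref{ridge} and the integer $M$ can then be fixed once for all inputs. Each component has boundedly many blocks, of bounded size, so $m=\Theta(N)$.

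Place the blocks for $p$ and $h$ first, followed by those for $a_1,b_1,a_2,b_2,\dots$. Every block contains cells labeled $p_1$ and $h$. Every other label occurs only within a window of boundedly many blocks. So all trips, including the tying trips, have bounded length $\ell$. The numbers $G$, $1/\rho$, $\kappa$, $B_k$ and all Lipschitz constants can be taken polynomial in $N$. By the remark after \eqref{region}, $1/\varepsilon$ can be taken to be a fixed polynomial in $N$. The corridor has rational data and is computed in polynomial time.
\end{proof}

Consequently, unless NP${}={}$PSPACE, no family of stability certificates of polynomial size, checkable in polynomial time, can cover all instances in case (i) and none in case (ii). Transients can also be very long. Applied to a machine that counts to $2^N$ and then accepts, the construction gives a corridor of $O(N)$ segments that completes at least $2^N$ oscillations before it settles.

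\section{Numerical example}\label{sec:example}

The corridors above are long, but an oscillatory instability of the reduced system appears with four segments. Let $(r_1,r_2,r_3,r_4)=(1,V,1,1)$. Take low-VOT groups on $\{1,2,3\}$ and $\{2,3,4\}$, and a high-VOT group on $\{1,2,3,4\}$, each with $\varphi(\xi)=\xi$ near $0$. Add a low-VOT group on $\{2\}$ with $\varphi(\xi)=\sigma\xi$ near $0$, where $\sigma>0$. Near the steady state $y=0$,
\[
F(y)=-\begin{pmatrix}
2&1+V&2&1\\
2&2+V+\sigma&3&2\\
2&2+V&3&2\\
1&1+V&2&2
\end{pmatrix}y .
\]
The vector $(1,0,0,-1)$ is an eigenvector of this map with eigenvalue $-1$. The subspace $y_1=y_4$ is invariant, and on it the characteristic polynomial is
\[
\xi^3+(8+V+\sigma)\,\xi^2+(3-V+6\sigma)\,\xi+\sigma .
\]
For $V=1$ the matrix is symmetric and the steady state is stable. For $V>3+6\sigma$ one coefficient is negative, so it is unstable. With $V=4$ and $\sigma=0.1$, the roots are approximately $-12.13$ and $0.017\pm0.089\,\mathrm{i}$. So with VOTs of, say, \$15 and \$60 per hour, small disturbances grow in a slow spiral. This is a statement about the reduced system near $y=0$ only.

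\section{Conclusion}\label{sec:end}

Local stability at one bottleneck does not carry over to a corridor with elastic demand and two VOTs. For sharp lane choice and suitable initial states, every scheme that holds the segments close enough to the optimal state, and the controller of \cite{wjy} as well, can be made to approximate an arbitrary dynamical system. Predicting whether the corridor settles is then PSPACE-hard. Tighter control cannot help, since the reduced dynamics are fixed by the objective. Under instantaneous loading and the conditions of Theorem \ref{thm:trip}, selling whole trips against fixed quotas meets the same objective and converges for any VOTs.

Several questions remain open.
\begin{itemize}
\item Our corridors have a small elastic share of demand, and their oscillations are slow compared with a trip. It is not known how fast and how large the oscillations can be with calibrated demands and a continuous VOT distribution.
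\item Theorem \ref{thm:trip} assumes instantaneous loading and prices that meet the quotas exactly. A version with FIFO loading and one feedback estimator per origin-destination pair would be closer to practice.
\item A scheme may leave some HOT capacity unused, or let the HOT inflow swing, in order to calm the GP lanes. The least sacrifice that guarantees convergence is unknown.
\end{itemize}

\end{document}
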